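# Self-Annealing Barzilai–Borwein Step Sizes for Strongly Convex Finite Sums under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic trust-region method TRishBB v2 forms a Barzilai–Borwein quotient from gradients accumulated over a shuffled pass through the data. Its theory guarantees only a neighborhood of the solution. We ask whether the quotient can itself decide when to lower the step, and so remove the residual error without a schedule, function values or full gradients. It can, provided that the gradients of a pass are weighted equally, the lower safeguard is dropped, and the step is not allowed to grow.

We assume $L$-smooth convex components whose curvature lower bounds have a positive definite mean, and an initial step of at most $1/L$ that leaves the trust region inactive. The optimality gap after $k$ epochs is then almost surely $O(1/k^2)$, and it decays linearly under interpolation. The rule uses neither the strong convexity constant nor the noise level. No sequence of epochwise steps in $(0,1/L]$ fixed in advance attains $O(1/k^2)$ on all such problems. For a halving variant with a smaller initial step, we prove a high-probability bound $\tilde O(1/(Nk^2))$ for $N$ components, after a polynomial burn-in. On a two-component example the rule fails with a fixed order, with sampling with replacement, and with the original exponential weights.

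**Keywords:** finite-sum optimization; Barzilai–Borwein step length; random reshuffling; stochastic trust-region algorithms; adaptive step sizes.

# 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where the $f_i$ are smooth and convex and $f$ is strongly convex. A stochastic gradient method with a constant step generally stops making progress near the minimizer $x^\star$. To go further it must lower the step, at a pace that depends on the curvature of $f$.

The TRishBB methods, described in [1] and introduced under that name by Bellavia, Morini and Yousefi [2], place Barzilai–Borwein (BB) steps [3] inside the trust-region-ish scheme of Curtis, Scheinberg and Shi [4]. They never evaluate $f$, so they lack the ratio test by which a classical trust-region method shortens its steps. Their error bounds contain a term that does not vanish.

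One variant, TRishBB v2, reshuffles the data and computes one BB quotient per epoch from accumulated gradients. The quotient is meant to estimate curvature, and reshuffling is treated as a source of bias. We ask:

> *Can the accumulated BB quotient replace the missing ratio test, lowering the step at the right pace and only when necessary?*

The answer is yes, because of reshuffling. The plain average of the gradients in a shuffled epoch differs from the full gradient by an amount proportional to the step. Hence a small quotient certifies that the gradient is already of the order of the step. Conversely, a step that leaves a residual error is eventually detected, because rotating the order of the batches moves the fixed point of an epoch.

Under Assumption 3.1, which covers full-rank least squares and $\ell_2$-regularized smooth convex losses, we prove the following for the modification of v2 given in Section 2.

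- For any initial step $\mu_0\le1/L$, the gap is almost surely $O(1/k^2)$. If some component gradient is nonzero at $x^\star$, the step is $O(1/k)$. Otherwise the step stays bounded below and convergence is linear (Theorem 3.8).
- For the halving rule with $m$ batches per epoch and $\mu_0\le10^{-4}/(mL)$, a finite-time bound holds that is independent of $n$ and gains a factor $1/N$ (Theorem 3.10).
- No predetermined sequence of epochwise steps in $(0,1/L]$ attains $O(1/k^2)$ on the whole class (Proposition 4.1).

Section 2 defines the algorithms and Section 3 analyzes them. Section 4 compares them with other step, sampling and averaging rules, and Section 5 concludes. Three preliminary lemmas are proved in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. For an index set $B$, $f_B$ is the mean of the $f_i$ with $i\in B$. The optimality gap is $F(x)=f(x)-f(x^\star)$. The index $k$ counts epochs, and $\mathbb P_k$ is probability conditional on the epochs before epoch $k$.

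## 1.1 Related Work and Motivation

The accumulated quotient comes from the SGD-BB method of Tan, Ma, Dai and Qian [5]. They give no convergence analysis for it, and their smoothing procedure imposes a decay of the form $C/(k+1)$. Here the decay is produced by the quotient.

Rates of order $1/k^2$ for reshuffling are known when the steps are chosen using the strong convexity constant $\lambda$ [7, 8, 9]. With tuning, the gap is $\tilde O(L\sigma^2/(\lambda^2Nk^2))$, where $\sigma$ measures the gradient noise, and there is a matching lower bound for constant steps [10, 11]. The recent refinements [12, 13, 14] also analyze prescribed steps.

Without $\lambda$, steps of order $k^{-s}$, $1/2<s<1$, give the rate $k^{-2s}$ for averaged iterates, which can be improved by estimating the bias from Hessians [6]. When the horizon is known, geometric step decay is a standard way to avoid $\lambda$ at a logarithmic cost; see [15] for independent sampling. Proposition 4.1 shows that some loss is unavoidable for the last iterate under a fixed schedule. Theorem 3.8 shows that BB feedback removes it.

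Lowering the step when successive gradients disagree is an idea of Kesten [16] and Pflug [17], and our rule belongs to this family. Pesme, Dieuleveut and Flammarion [18] proved that Pflug's test fires too early under independent sampling. Tseng [19] gave an adaptive rule for incremental gradient methods that monitors objective values. We know of no earlier proof that a test on two consecutive epoch averages yields the $1/k^2$ rate.

# 2. Self-Annealing Algorithms

## 2.1 Epoch Formulation

Let $N=mb$ with $m\ge2$. A permutation $\pi$ of the indices defines consecutive batches $B_1,\dots,B_m$ of size $b$. An epoch with step $\mu$ starting from $x$ computes

$$z_0=x,\qquad z_j=z_{j-1}-\mu\nabla f_{B_j}(z_{j-1}),\quad j=1,\dots,m. \tag{2}$$

Put $\tau=m\mu$ and

$$G_{\pi,\tau}(x)=\frac1m\sum_{j=1}^m\nabla f_{B_j}(z_{j-1}),\qquad T_{\pi,\tau}(x)=z_m=x-\tau G_{\pi,\tau}(x).$$

We omit $\tau$ from the subscripts when it is fixed.

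The TRishBB radius with parameters $(\alpha,\gamma_1,\gamma_2)$ is at least $\alpha\gamma_2\|g\|$, where $g$ is the batch gradient. Thus (2) is the TRishBB iteration whenever $\mu\le\alpha\gamma_2$, and we work in this regime. In the logistic regression tests of [1] with the largest $\alpha$, v2 takes the unconstrained step in more than 99% of its iterations.

Fix $\eta\in(0,1)$. Call a function $\psi:[0,\infty]\to[\eta,1]$ *admissible* if it is nondecreasing, $\psi(r)<1$ for $r<1$, and $\psi(r)=1$ for $r\ge2$.

**Algorithm 1.** Choose $x_0$, $\mu_0>0$ and an admissible $\psi$. For $k=0,1,\dots$:

1. Draw a uniform permutation $\pi_k$, independently of the past.
2. With $\tau_k=m\mu_k$, run (2) to obtain $G_k=G_{\pi_k,\tau_k}(x_k)$ and $x_{k+1}=x_k-\tau_kG_k$.
3. If $k=0$, set $\mu_1=\mu_0$. Otherwise set $s_k=x_{k+1}-x_k$, $y_k=G_k-G_{k-1}$ and
$$\tilde\mu_k=\frac1m\,\frac{s_k^\top s_k}{|s_k^\top y_k|},\qquad \mu_{k+1}=\psi(\tilde\mu_k/\mu_k)\,\mu_k,$$
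where $\tilde\mu_k=\infty$ if $s_k^\top y_k=0$.

No additional gradients are computed. We say that a *reduction* occurs at epoch $k$ if $\mu_{k+1}<\mu_k$. Reductions are governed by the ratio

$$r_k=\frac{\tilde\mu_k}{\mu_k}=\frac{\|G_k\|^2}{\big|\|G_k\|^2-G_k^\top G_{k-1}\big|}. \tag{3}$$

## 2.2 The Smoothed Rule

The choice $\psi(r)=\min\{1,\eta+(1-\eta)r\}$ gives

$$\mu_{k+1}=\min\{\mu_k,\ \eta\mu_k+(1-\eta)\tilde\mu_k\}.$$

This is the smoothing of v2, applied to the step in use, with the safeguard interval $[\mu_{\min},\mu_{\max}]$ replaced by $[0,\mu_k]$. The quotient is taken in modulus, as in the deterministic safeguard of [1], and the exponential moving average of the gradients is replaced by their plain average.

## 2.3 The Halving Rule

The choice $\psi=1/2$ on $[0,2)$ and $\psi=1$ elsewhere is admissible with $\eta=1/2$. It keeps the step while the step is at most half the BB step, and halves it otherwise.

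# 3. Convergence Analysis

**Assumption 3.1.** Each $\nabla f_i$ is $L$-Lipschitz. There are symmetric matrices $A_i\succeq0$ such that $f_i(x)-\frac12x^\top A_ix$ is convex and $\frac1N\sum_iA_i\succeq\lambda I$ for some $\lambda>0$.

This assumption holds throughout the section. It makes $f$ $\lambda$-strongly convex, although no component need be strongly convex. Define

$$\kappa=\frac L\lambda,\qquad \sigma^2=\frac1N\sum_{i=1}^N\|\nabla f_i(x^\star)\|^2,\qquad \bar\sigma=\frac\sigma{\sqrt N},\qquad P_\pi=\max_{j\le m}\Big\|\frac1m\sum_{l\le j}\nabla f_{B_l}(x^\star)\Big\|.$$

Then $P_\pi\le\sigma$, and the interpolation case is $\sigma=0$. We use the standard inequalities

$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2LF(x)\le\kappa\|\nabla f(x)\|^2. \tag{4}$$

**Lemma 3.2.** Let $\mu\le1/L$, $d=x-x'$, $w=G_\pi(x)-G_\pi(x')$ and $\lambda_\tau=\lambda/(1+\tau L)^2$. Then

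$$\|w\|\le L\|d\|,\qquad \|w\|^2\le2L\,w^\top d,\qquad w^\top d\ge\tfrac12\lambda_\tau\|d\|^2,$$

$$\|T_\pi(x)-T_\pi(x')\|^2\le(1-\tau\lambda_\tau)\|d\|^2.$$

In particular, $T_\pi$ has a unique fixed point $z^\pi$. If $\tau L\le1/4$, then $\lambda_\tau\ge\lambda/2$.

*Proof.* See Appendix A.1.

**Lemma 3.3.** If $\tau L\le1/4$, then

$$\|G_\pi(x)-\nabla f(x)\|\le2\tau L\big(P_\pi+\sqrt{2LF(x)}\big), \tag{5}$$

$$\|T_\pi(x)-x^\star\|^2\le\|x-x^\star\|^2-\tfrac\tau4F(x)+2\tau^3LP_\pi^2. \tag{6}$$

*Proof.* See Appendix A.2.

**Lemma 3.4.** For uniform $\pi$ and $p\ge2$, we have $\|P_\pi\|_{L^p}\le4\sqrt p\,\bar\sigma$.

*Proof.* See Appendix A.3.

The steps do not increase, and $F(x)\ge\frac\lambda2\|x-x^\star\|^2$. So if $\tau_kL\le1/4$, induction in (6) gives

$$\|x_j-x^\star\|\le\max\{\|x_k-x^\star\|,\ 4\sqrt\kappa\,\sigma\tau_k\}\qquad\text{for all }j\ge k. \tag{7}$$

## 3.1 A Reduction Certifies Accuracy

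The next lemma holds for every sequence of permutations. Put $\tau_c=1/(40L\sqrt\kappa)$.

**Lemma 3.5.** Suppose that a reduction occurs at epoch $k$ and that $\tau_{k-1}\le\tau_c$. Let $K>k$, and suppose that $P_{\pi_j}\le P$ for $k-1\le j<K$. Then $P>0$ and

$$F(x_K)\le\frac{10^3L^2P^2}{\eta^4\lambda}\,\tau_K^2. \tag{8}$$

*Proof.* Write $\tau=\tau_{k-1}$, $a=2\tau LP$ and $g=\|\nabla f(x_{k-1})\|$. By (4) and (5), both $G_{k-1}$ and $G_{\pi_k,\tau_k}(x_{k-1})$ lie within $a+g/20$ of $\nabla f(x_{k-1})$. By Lemma 3.2,

$$\|G_k-G_{\pi_k,\tau_k}(x_{k-1})\|\le L\tau\|G_{k-1}\|\le(a+2g)/40.$$

Hence $G_k$ and $G_{k-1}$ both lie within $E=2a+g/10$ of $\nabla f(x_{k-1})$.

A reduction requires $r_k<2$, so (3) gives $\|G_k\|<2\|G_k-G_{k-1}\|\le4E$. Therefore $g<5E$, that is, $g<20a$. In particular $P>0$. Both $G_k$ and $G_{k-1}$ have norm at most $24a$, so

$$\|\nabla f(x_{k+1})\|\le20a+48a/40\le44\tau LP.$$

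Since $\tau\le\eta^{-2}\tau_{k+1}$, inequality (4) gives (8) for $K=k+1$.

For later epochs $j$ we use induction. If a reduction occurs at $j$, the argument above applies again. Otherwise $\tau_{j+1}=\tau_j$, and smoothness, (4) and (5) give

$$\begin{aligned}F(x_{j+1})&\le F(x_j)-\tfrac{\tau_j}2\|\nabla f(x_j)\|^2+\tfrac{\tau_j}2\|G_j-\nabla f(x_j)\|^2\\&\le\big(1-\tfrac{\lambda\tau_j}2\big)F(x_j)+4\tau_j^3L^2P^2.\end{aligned}$$

This preserves (8). ∎

## 3.2 A Residual Error Produces Visible Noise

The opposite danger is that the iterates settle at a biased point where successive epochs agree, so that the step is never lowered. We show that random ordering prevents this.

For fixed $\tau$, the map $\mathbb E_\pi T_\pi$ is a contraction. Let $\hat x$ be its fixed point, and put

$$v_\pi=G_\pi(\hat x),\qquad \nu=\|v_\pi\|_{L^2}.$$

Then $\mathbb E v_\pi=0$.

**Lemma 3.6.** If $\tau L\le10^{-2}$ and $p\ge2$, then

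$$\|\hat x-x^\star\|\le23\sqrt\kappa\,\tau\bar\sigma,\qquad \|v_\pi\|_{L^p}\le17\sqrt p\,L\tau\bar\sigma,\qquad \nu\ge\frac{\lambda\tau\bar\sigma}{36}.$$

*Proof.* By Jensen's inequality, $\|\hat x-x^\star\|^2\le\mathbb E\|T_\pi(\hat x)-x^\star\|^2$. Thus (6) and Lemma 3.4 give $F(\hat x)\le256L\tau^2\bar\sigma^2$. This proves the first claim and shows that

$$\sqrt{2LF(\hat x)}\le0.23\,\bar\sigma. \tag{9}$$

Since $v_\pi$ is centered, $\|v_\pi\|_{L^p}\le2\|G_\pi(\hat x)-\nabla f(\hat x)\|_{L^p}$. The second claim follows from (5), (9) and Lemma 3.4.

For the lower bound, run (2) from $z_0=z^\pi$, so that $z_m=z_0$. The point $z_j$ is fixed by the epoch with rotated order $B_{j+1},\dots,B_m,B_1,\dots,B_j$. This order is again uniform, and fixed points are unique. Hence *every $z_j$ has the same distribution as $z^\pi$.* Put $R=\|z^\pi-\hat x\|_{L^2}$.

Let $l=\lfloor m/2\rfloor$ and $\theta=l/m\in[\frac13,\frac12]$. The variance formula for sampling without replacement gives

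$$\Big\|\mu\sum_{j\le l}\nabla f_{B_j}(x^\star)\Big\|_{L^2}=\tau\sigma\sqrt{\frac{\theta(1-\theta)}{N-1}}\ge0.47\,\tau\bar\sigma.$$

By (4) and (9), replacing $x^\star$ with $\hat x$ changes this sum by at most $0.23\,\tau\bar\sigma$. Replacing $\hat x$ with $z_{j-1}$ in the $j$th term then changes it by at most $\tau LR/2$ in $L^2$. The resulting sum equals $z_0-z_l$, whose $L^2$ norm is at most $2R$.

Thus $0.24\,\tau\bar\sigma\le2.005R$, and so $R\ge\tau\bar\sigma/9$. Finally, $G_\pi(z^\pi)=0$, and Lemma 3.2 gives $\|v_\pi\|\ge\frac\lambda4\|\hat x-z^\pi\|$. ∎

The next lemma shows that, with a constant step, the epoch averages approach independent copies of $v_\pi$.

**Lemma 3.7.** Let $\tau L\le10^{-2}$, and let $x'_{t+1}=T_{\pi_t}(x'_t)$ with $x_0'$ fixed and independent uniform $\pi_t$. Put $u_t=x'_t-\hat x$, $v_t=v_{\pi_t}$ and $w_t=G_{\pi_t}(x'_t)-v_t$. Then

$$\mathbb E\|u_t\|^2\le e^{-\lambda\tau t/4}\|u_0\|^2+\frac{8\tau\nu^2}\lambda, \tag{10}$$

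$$\sum_{t=t_0}^{t_0+J}\mathbb E\|w_t\|^2\le\frac{2L}\tau\,\mathbb E\|u_{t_0}\|^2+4\tau L(J+1)\nu^2. \tag{11}$$

*Proof.* We have $u_{t+1}=u_t-\tau(v_t+w_t)$ and $\mathbb E[v_t^\top u_t]=0$. Lemma 3.2 gives $2\tau^2\|w_t\|^2\le\tau w_t^\top u_t$. Hence

$$\mathbb E\|u_{t+1}\|^2\le\mathbb E\|u_t\|^2-\tau\,\mathbb E[w_t^\top u_t]+2\tau^2\nu^2.$$

For (10), use $w_t^\top u_t\ge\frac\lambda4\|u_t\|^2$ and iterate. For (11), sum over $t$ and use $\|w_t\|^2\le2Lw_t^\top u_t$. ∎

## 3.3 Almost Sure Rate

**Theorem 3.8.** Let Assumption 3.1 hold. Run Algorithm 1 with any admissible $\psi$, any $x_0$ and $0<\mu_0\le1/L$.

(a) If $\sigma=0$, then $\tau_k\ge\min\{\tau_0,\eta^2\tau_c\}$ for all $k$, and $x_k\to x^\star$ linearly for every sequence of permutations.

(b) If $\sigma>0$, there is a deterministic constant $C$, depending only on the problem, $m$ and $\psi$, such that almost surely

$$\limsup_{k\to\infty}k\mu_k\le C,\qquad \limsup_{k\to\infty}k^2F(x_k)\le C.$$

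*Proof.* (a) Lemma 3.5 with $P=0$ excludes a reduction at epoch $k$ when $\tau_{k-1}\le\tau_c$. This gives the lower bound on $\tau_k$. Every epoch map fixes $x^\star$, so Lemma 3.2 gives linear convergence.

(b) **Step 1: $\tau_k\to0$ almost surely.** With probability one, every finite word of permutations occurs infinitely often. Fix such a realization and suppose that $\tau_k\downarrow\tau>0$. The epoch maps are then uniform contractions that move $x^\star$ by a bounded amount, so the iterates are bounded.

At the limiting value $\tau$, the points $z^\pi$ cannot all equal one point $z$. If they did, the rotation argument of Lemma 3.6 would give $\nabla f_B(z)=0$ for every batch $B$. Since $b<N$, exchanging one index shows that the $\nabla f_i(z)$ are all equal, and hence zero. This contradicts $\sigma>0$.

So there are $\pi,\pi'$ with $s=T_{\pi'}(z^\pi)-z^\pi\ne0$. By Lemma 3.2,

$$G_\pi(z^\pi+s)^\top G_{\pi'}(z^\pi)=-\tau^{-1}G_\pi(z^\pi+s)^\top s<0.$$

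Consider the word made of many copies of $\pi$, followed by $\pi'$ and $\pi$. If there are enough copies, then at every sufficiently late occurrence the last two epoch averages are as close as we wish to $G_{\pi'}(z^\pi)$ and $G_\pi(z^\pi+s)$. By (3), $r_k$ is then below a fixed number less than one. The step therefore shrinks by a fixed factor infinitely often, a contradiction.

Lemma 3.5 with $P=\sigma$ now gives a deterministic constant $C_1$ such that, almost surely for all large $k$,

$$F(x_k)\le C_1\tau_k^2,\qquad \|x_k-x^\star\|\le C_1\tau_k. \tag{12}$$

**Step 2: the step falls by a fixed fraction within $O(1/\tau)$ epochs.** Here constants may depend on the problem, $m$ and $\psi$. We claim that there are $\zeta\in(0,1)$ and $M,C<\infty$ with the following property. If $\tau_k=\tau$ is small enough and (12) holds at $k$, then

$$\mathbb P_k\big[\tau_{k+h}>(1-\zeta)\tau\big]\le C\sqrt\tau\qquad\text{for some }h=h(\tau)\le M/\tau. \tag{13}$$

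Take $\hat x$ and $v_\pi$ for this $\tau$. The sum $\sum_{\pi,\pi'}v_\pi^\top v_{\pi'}$ is zero, while its diagonal terms add up to $N!\,\nu^2$. By Lemma 3.6, some pair therefore satisfies

$$v_\pi^\top v_{\pi'}\le-\nu^2/N!\le-c\tau^2$$

with $c>0$, and every $v_\pi$ has norm at most $C\tau$. By (3), there are constants $\varepsilon>0$ and $\bar r<1$ such that

$$\|G_{j-1}-v_\pi\|\le2\varepsilon\tau\ \text{ and }\ \|G_j-v_{\pi'}\|\le2\varepsilon\tau\quad\Longrightarrow\quad r_j\le\bar r. \tag{14}$$

We compare the algorithm with the constant-step sequence $x'_0=\hat x$, $x'_{t+1}=T_{\pi_{k+t},\tau}(x'_t)$. By (7), all later iterates of the algorithm lie within $C\tau$ of $x^\star$. For such a point $x$, any permutation $\omega$ and $\tau'\le\tau$,

$$\|G_{\omega,\tau'}(x)\|\le C\tau,\qquad \|G_{\omega,\tau'}(x)-G_{\omega,\tau}(x)\|\le C(\tau-\tau').$$

The first bound follows from (5). For the second, the inner gradients are bounded and the inner steps are nonexpansive, so the two inner sequences differ by at most $C(\tau-\tau')$.

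Consequently, as long as $\tau_{k+t}>(1-\zeta)\tau$, Lemma 3.2 gives

$$\|x_{k+t+1}-x'_{t+1}\|\le(1-\lambda\tau/4)\|x_{k+t}-x'_t\|+C\zeta\tau^2.$$

The initial distance is at most $C\tau$. With the notation of Lemma 3.7, it follows that

$$\|G_{k+t}-v_t-w_t\|\le C\big(e^{-\lambda\tau t/4}+\zeta\big)\tau,$$

where $C$ does not depend on $\zeta$. Choose $\zeta\le1-\psi(\bar r)$ small and $M'$ large, so that the right side is at most $\varepsilon\tau$ for $t\ge t_0=\lceil M'/\tau\rceil$.

Let $J=\lceil\tau^{-1/2}\rceil$ and $h=t_0+2J$. By (10), $\mathbb E\|w_t\|^2\le L^2\mathbb E\|u_t\|^2\le C\tau^3$. So the probability that $\|w_t\|>\varepsilon\tau$ for some $t\in[t_0,h)$ is at most $C\sqrt\tau$.

Split these epochs into $J$ disjoint consecutive pairs. The probability that no pair uses $(\pi,\pi')$ is $(1-N!^{-2})^J\le C\sqrt\tau$. Outside these two events, either the step has already fallen to $(1-\zeta)\tau$, or (14) forces it to do so. This proves (13).

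**Step 3: conclusion.** Let $k_j$ be the first epoch with $\tau_k\le(1-\zeta)^j$. It is finite by Step 1, and $\tau_{k_j}\ge\eta(1-\zeta)^j$ for large $j$. Apply (13) at these stopping times, on the event that (12) holds there. The failure probabilities are summable, so the Borel–Cantelli lemma gives

$$k_{j+1}-k_j\le M\eta^{-1}(1-\zeta)^{-j}$$

for all large $j$, almost surely. Hence $k_{j+1}\le C(1-\zeta)^{-j}$ eventually. For $k_j\le k<k_{j+1}$ this yields $k\tau_k\le C$, and (12) completes the proof. ∎

## 3.4 Finite-Time Bound for the Halving Rule

The preceding proof waits for particular permutations, so it gives no useful bound on the transient. The halving rule reacts to typical pairs of epochs, which permits a polynomial bound. In this subsection $C$ denotes absolute constants, which we have not optimized.

**Lemma 3.9.** Let $\sigma>0$ and use the halving rule. Suppose that $\tau_k=\tau\le10^{-4}/L$ and $\|x_k-\hat x\|\le\rho$. With conditional probability at least $1/2$, a reduction occurs within

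$$C\left[\kappa^2\log(2\kappa)+\frac1{\lambda\tau}\log\Big(2+\frac{\rho^2}{\lambda\tau^3\bar\sigma^2}\Big)\right] \tag{15}$$

epochs.

*Proof.* Put $\mathcal K=\mathbb E\|v_\pi\|^4/\nu^4\ge1$. Hölder's inequality and Lemma 3.6, with $p=4+\log\kappa$, give

$$\mathcal K\le\big(\|v_\pi\|_{L^p}/\nu\big)^{2p/(p-2)}\le(612\sqrt p\,\kappa)^{2p/(p-2)}\le C\kappa^2\log(2\kappa).$$

Until its next reduction, the algorithm coincides with the sequence of Lemma 3.7 started at $x_k$. Let $t_0$ be the least nonnegative integer with $e^{-\lambda\tau t_0/4}\rho^2\le\tau\nu^2/\lambda$, and let $J=\lceil100\mathcal K+10^5\kappa\rceil$. By Lemma 3.6, $t_0+J+1$ is bounded by (15). By (10) and (11),

$$\sum_{t=t_0}^{t_0+J}\mathbb E\|w_t\|^2\le\big(18\kappa+4\tau L(J+1)\big)\nu^2\le10^{-3}J\nu^2.$$

Write $G'_t=v_t+w_t$ and

$$Q=\sum_{t=t_0+1}^{t_0+J}\Big(\|G'_t\|^2-2\,(G'_t)^\top G'_{t-1}\Big).$$

If no reduction occurs, then (3) makes every summand nonpositive.

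On the other hand, $Q$ is close to $J\nu^2$. The $v_t$ are independent and centered, so

$$\mathbb E\Big|\sum_t\|v_t\|^2-J\nu^2\Big|\le\sqrt{J\mathcal K}\,\nu^2,\qquad \mathbb E\Big|2\sum_tv_t^\top v_{t-1}\Big|\le2\sqrt J\,\nu^2.$$

These bounds add up to at most $0.3J\nu^2$. By the Cauchy–Schwarz inequality, the terms of $Q$ containing some $w_t$ have total expected modulus at most

$$\big(6\sqrt{10^{-3}}+3\cdot10^{-3}\big)J\nu^2\le0.2J\nu^2.$$

Hence $\mathbb E|Q-J\nu^2|\le J\nu^2/2$, and Markov's inequality gives $\mathbb P[Q\le0]\le1/2$. ∎

**Theorem 3.10.** Let Assumption 3.1 hold with $\sigma>0$, and use the halving rule with $\tau_0=m\mu_0\le10^{-4}/L$. For $\delta\in(0,1)$ and $K\ge2$, put

$$\Lambda=\log\left[\frac{eK\kappa N}\delta\Big(1+\frac{\|x_0-x^\star\|}{\tau_0\sigma}\Big)\right].$$

There is an absolute constant $C$ such that, if $K\ge C\big(\kappa^2+(\lambda\tau_0)^{-1}\big)\Lambda^3$, then with probability at least $1-\delta$,

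$$\mu_K\le\frac{C\Lambda^2}{\lambda mK},\qquad F(x_K)\le\frac{C\kappa^2\sigma^2\Lambda^5}{\lambda NK^2}. \tag{16}$$

*Proof.* By (7) and Lemma 3.6, Lemma 3.9 applies at every epoch with $\rho=\|x_0-x^\star\|+27\sqrt\kappa\,\tau_0\sigma$. For $\tau\ge1/(\lambda K)$,

$$\frac{\rho^2}{\lambda\tau^3\bar\sigma^2}\le NK^3\Big(\frac\rho{\tau_0\sigma}\Big)^2,$$

so both logarithms in (15) are at most $C\Lambda$.

Apply Lemma 3.9 to $\lceil2\Lambda\rceil$ successive blocks of epochs. Except with probability $e^{-\Lambda}$, a given value $\tau=2^{-j}\tau_0\ge1/(\lambda K)$ is used for at most $C\Lambda^2(\kappa^2+(\lambda\tau)^{-1})$ epochs. There are at most $1+\log_2K$ such values, so all these bounds hold with probability at least $1-\delta/2$.

Let $\tau^\circ=C_2\Lambda^2/(\lambda K)$, where $C_2$ is a large absolute constant. On this event, the number of epochs with $\tau_k>\tau^\circ$ is at most

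$$C\kappa^2\Lambda^3+\frac{C\Lambda^2}{\lambda\tau^\circ}\le\frac K2.$$

Therefore $\tau_K\le\tau^\circ$, which is the first claim.

The hypothesis on $K$ also ensures that $\tau^\circ\le\min\{\tau_0,\tau_c\}/4$. So a reduction has occurred before epoch $K$. If the last one is at epoch $k$, then $\tau_{k-1}\le4\tau_K\le\tau_c$.

By Lemma 3.4 with $p=\Lambda$ and Markov's inequality, $P_{\pi_j}\le4e\sqrt\Lambda\,\bar\sigma$ for all $j<K$, except with probability $Ke^{-\Lambda}\le\delta/2$. Lemma 3.5 now gives the second claim. ∎

Up to logarithms, (16) has the same dependence on $N$ and $K$ as the tuned bounds of [10, 11]. It is larger than those bounds by a factor $\kappa$. The algorithm, however, uses none of $\lambda$, $\sigma$, $K$ and $\delta$.

**Logistic regression.** Both theorems extend to unregularized logistic regression with feature vectors $a_i$, provided that $f$ is coercive and $\tau_0L\le1/4$, where $L=\max_i\|a_i\|^2/4$. The proof of (6) uses only smoothness and convexity, so coercivity confines all iterates, including the inner ones, to a deterministic ball around $x^\star$. Continue the scalar loss by its second-order Taylor polynomials outside the range of margins on that ball. This changes neither the iterates nor $x^\star$. Coercivity implies that the $a_i$ span $\mathbb R^n$, so the modified problem satisfies Assumption 3.1 with $A_i=c\,a_ia_i^\top$, where $c>0$ depends on the ball.

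# 4. Comparison with Other Rules

The comparisons in this section are analytical. All examples have $n=1$, $N=m=2$ and $L=1$.

## 4.1 Predetermined Step Sizes

**Proposition 4.1.** Let $\mu_k\in(0,1]$ be any deterministic sequence. There is a problem satisfying Assumption 3.1 with $L=1$ on which random reshuffling, started at $x_0=1$ and using step $\mu_k$ in epoch $k$, has $\limsup_k k^2F(x_k)=\infty$ almost surely.

*Proof.* Put $S_K=\sum_{k=1}^K\mu_k$.

Suppose first that $S_K\le M\log K$ for some $M$ and all $K\ge2$. Take $f_1=f_2=\frac\lambda2x^2$ with $\lambda=\min\{\frac12,\frac1{8M}\}$. Then

$$x_{K+1}=\prod_{k=0}^K(1-\lambda\mu_k)^2\ge e^{-4\lambda(1+S_K)}\ge e^{-2}K^{-1/2},$$

which proves the claim.

Otherwise $S_K/\log K$ is unbounded. Take $f_1=x$ and $f_2=\frac12x^2-x$, so that $F=x^2/4$. An epoch gives

$$x_{k+1}=(1-\mu_k)x_k+\mu_k^2\chi_k,$$

where the $\chi_k$ are independent and uniform on $\{0,1\}$. In particular $x_k\ge0$. Since $\sum_k\mu_k^2/S_k^2<\infty$, Kolmogorov's strong law gives $\sum_{k=1}^K\mu_k\chi_k\sim S_K/2$ almost surely.

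Suppose that $kx_k\le C$ for all $k$ on such a realization. Multiplying the recursion by $k$ and summing gives

$$\sum_{k=1}^Kk\mu_k^2\chi_k\le Kx_{K+1}+\sum_{k=1}^K\mu_k\,kx_k\le C(1+S_K).$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_{k=1}^K\mu_k\chi_k\Big)^2\le C(1+S_K)(1+\log K).$$

This forces $S_K=O(\log K)$, a contradiction. ∎

By Theorem 3.8, Algorithm 1 with $\mu_0=1$ attains $O(1/k^2)$ on every problem in this class.

## 4.2 Other Sampling and Averaging Schemes

**Proposition 4.2.** Let $f_1=\frac12(x+1)^2$, $f_2=\frac12(x-1)^2$ and $x_0=1/10$, so that $x^\star=0$. Fix an admissible $\psi$, and change Algorithm 1 in one of the following ways.

(a) Use the order $(1,2)$ in every epoch.

(b) Sample the indices independently, with replacement.

(c) Keep reshuffling, but form $y_k$ from the v2 average $\bar g\leftarrow\beta\bar g+(1-\beta)g$, with $\beta=(m-1)/m$ and $\bar g$ reset to zero each epoch.

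In case (a), if $\mu_0\le1/6$, the step is never reduced and $x_k\to\mu_0/(2-\mu_0)\ne0$. In cases (b) and (c), with probability $1-O(\mu_0)$ as $\mu_0\to0$, we have $x_k\ge1/20$ for all $k$.

*Proof.* (a) With $q=(1-\mu_0)^2\ge2/3$, an epoch gives $x_{k+1}=qx_k+\mu_0^2$. Thus $G_k=qG_{k-1}$ and $r_k\ge q/(1-q)\ge2$, so the step stays constant. The stated limit is the fixed point of this recursion.

(b), (c) Let $S$ be the first epoch at which $x_k\notin[1/20,3/20]$. If $k<S$, the gradients sampled in epochs $k$ and $k+1$ equal $x_k\pm1+O(\mu_0)$.

In case (b), the indices $(1,1)$ followed by $(2,2)$ give $r_{k+1}=(1-x_k)/2+O(\mu_0)$. In case (c), the weighted average is $\frac34x_k\pm\frac14+O(\mu_0)$, so two opposite orders give $r_{k+1}=2x_k+O(\mu_0)$.

For small $\mu_0$, both cases therefore have $r_{k+1}\le3/4$ with conditional probability at least $1/16$. It follows that

$$\mathbb E\big[\mu_{2j}\mathbf 1_{S>2j}\big]\le\mu_0\Big(1-\frac{1-\psi(3/4)}{16}\Big)^j.$$

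The expected distance traveled up to epoch $S$ is thus $O(\mu_0)$. Leaving the interval requires a distance of at least $1/20$, so Markov's inequality gives $\mathbb P[S<\infty]=O(\mu_0)$. ∎

In case (a) the epoch averages have no noise, and the bias goes undetected. In cases (b) and (c) their noise does not shrink with the step, and the iteration freezes. Reshuffling with equal weights produces noise of exactly the order of the step, by Lemma 3.6.

# 5. Conclusion

Under Assumption 3.1 and random reshuffling, the accumulated BB quotient can serve as a ratio test that needs no objective values. With equal weights and nonincreasing steps starting at or below $1/L$, it gives exact convergence at the rate $O(1/k^2)$, and linear convergence under interpolation. No predetermined epochwise schedule in the same range achieves $O(1/k^2)$ on the whole class.

**Future work.** The analysis does not cover steps that may grow, an active trust-region constraint, or nonconvex objectives. We also do not know whether the smoothed rule has a polynomial burn-in, or whether a test on two consecutive epochs can avoid the extra factor $\kappa$ in (16).

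# Appendix A. Proofs of the Preliminary Lemmas

## A.1 Proof of Lemma 3.2

Let $z_j$ and $z'_j$ be the inner iterates from $x$ and $x'$. Put

$$d_j=z_j-z'_j,\qquad h_j=\nabla f_{B_j}(z_{j-1})-\nabla f_{B_j}(z'_{j-1}),\qquad \mathcal E=\frac1m\sum_jh_j^\top d_{j-1}.$$

Cocoercivity gives $\|h_j\|^2\le Lh_j^\top d_{j-1}$. Since $\mu L\le1$, it follows that $\|d_j\|^2\le\|d_{j-1}\|^2-\mu h_j^\top d_{j-1}$. Hence

$$\|w\|\le L\|d\|,\qquad \|w\|^2\le L\mathcal E,\qquad \|d_j-d\|\le\tau\sqrt{L\mathcal E},\qquad \|d_m\|^2\le\|d\|^2-\tau\mathcal E.$$

As $d_m=d-\tau w$, the last inequality implies $\mathcal E\le2w^\top d$.

Let $A_{B_j}$ be the mean of the $A_i$ over $B_j$. Then $A_{B_j}\preceq LI$ and $h_j^\top d_{j-1}\ge d_{j-1}^\top A_{B_j}d_{j-1}$. Minkowski's inequality gives

$$\sqrt\lambda\,\|d\|\le\Big(\frac1m\sum_jd^\top A_{B_j}d\Big)^{1/2}\le\sqrt{\mathcal E}+\sqrt L\max_j\|d_j-d\|\le(1+\tau L)\sqrt{\mathcal E}.$$

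Thus $\mathcal E\ge\lambda_\tau\|d\|^2$, and all the claims follow. ∎

## A.2 Proof of Lemma 3.3

Let $R=\max_j\|z_j-x\|$. In the sum defining $z_j-x$, compare each gradient with its values at $x$ and at $x^\star$. By (4),

$$R\le\tau P_\pi+\tau\sqrt{2LF(x)}+\tau LR.$$

Since $\|G_\pi(x)-\nabla f(x)\|\le LR$, this proves (5).

For (6) we use the comparison sequence of Mishchenko, Khaled and Richtárik [9],

$$x^\star_j=x^\star-\mu\sum_{l\le j}\nabla f_{B_l}(x^\star).$$

It starts and ends at $x^\star$ and stays within $D=\tau P_\pi$ of it. Put

$$d_j=z_j-x_j^\star,\qquad h_j=\nabla f_{B_j}(z_{j-1})-\nabla f_{B_j}(x^\star),\qquad \mathcal E=\frac1m\sum_jh_j^\top(z_{j-1}-x^\star).$$

Then $d_j=d_{j-1}-\mu h_j$ and $\frac1m\sum_j\|h_j\|^2\le L\mathcal E$. Therefore

$$\|d_m\|^2\le\|d_0\|^2-\tau\big(2\mathcal E-2D\sqrt{L\mathcal E}-\mu L\mathcal E\big)\le\|d_0\|^2-\tau\big(\tfrac34\mathcal E-LD^2\big). \tag{17}$$

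The functions

$$\varphi_j(z)=f_{B_j}(z)-f_{B_j}(x^\star)-\nabla f_{B_j}(x^\star)^\top(z-x^\star)$$

are nonnegative and have mean $F$. They satisfy $\|\nabla\varphi_j\|^2\le2L\varphi_j$, so $\sqrt{\varphi_j}$ is $\sqrt{L/2}$-Lipschitz. Convexity gives $\varphi_j(z_{j-1})\le h_j^\top(z_{j-1}-x^\star)$. Since $R\le D+\tau\sqrt{L\mathcal E}$, Minkowski's inequality yields

$$\sqrt{F(x)}\le\sqrt{\mathcal E}+\sqrt{L/2}\,\big(D+\tau\sqrt{L\mathcal E}\big).$$

Thus $F(x)\le3\mathcal E+LD^2$. Substituting this in (17) proves (6). ∎

## A.3 Proof of Lemma 3.4

This is a maximal inequality of the type due to Garsia [20]. Put $\xi_i=\nabla f_i(x^\star)$, and generate $\pi$ by sorting independent uniform variables $U_i\in[0,1]$. Then

$$NP_\pi\le\sup_t\Big\|\sum_i\mathbf 1_{U_i\le t}\,\xi_i\Big\|.$$

The sum on the right is centered, because $\sum_i\xi_i=0$. By symmetrization, the $L^p$ norm of the supremum is at most twice that obtained after multiplying the $\xi_i$ by independent random signs $\epsilon_i$. Given the $U_i$, the signed partial sums form a martingale, so Doob's inequality removes the supremum at the cost of a factor $p/(p-1)\le2$. Finally, the Khintchine–Kahane inequality gives

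$$\Big\|\sum_i\epsilon_i\xi_i\Big\|_{L^p}\le\sqrt{p-1}\,\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\le\sqrt{pN}\,\sigma.$$

Dividing by $N$ proves the lemma. ∎
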